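# The Price of Discontinuity in Differentiable Simulation: Minimax-Optimal Mixed Gradients under Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation through a smooth simulator estimates a policy gradient in a number of calls that does not grow with the number $n$ of action components, whereas score-function estimators need order $n$ calls. Discrete actions and jumps in the cost both invalidate backpropagation. We determine how much of its advantage can be recovered when the model has convex structure and the randomized decisions are independent given the exogenous history. Errors are measured relative to the Lipschitz scale of the cost.

For $n$ discrete decisions whose relaxed cost is Lipschitz and convex, or a difference of two such functions, root-mean-square error $\epsilon$ takes $\Theta(\min\{\sqrt n/\epsilon^3,\ n^{2/3}/\epsilon^2\})$ simulator calls. An unbiased two-call estimator has variance of order $n^{2/3}$, which is optimal. For a Gaussian policy and a cost that jumps on the boundary of a convex set, the answer is $\Theta(\sqrt n/\epsilon^2)$, provided that the simulator can locate where a line crosses the boundary. Neither result assumes bounded curvature or loses a logarithmic factor. The lower bounds cover all adaptive estimators, including those that replay a scenario arbitrarily often.

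## 1 Introduction

Training a policy requires deciding which of its many actions deserve credit for an outcome. A score-function (SF) estimator [Williams, 1992] extracts one number from each rollout, and its variance grows linearly with the number of action components. A pathwise (PW) estimator extracts a derivative for every component at once. This factor of $n$ is a main reason to build differentiable simulators.

Two common features of real systems put this gain at risk: discrete decisions, and costs that jump. Alvo, Russo and Kanoria [2026] ask whether the gain can be kept in their presence. Their Hybrid Policy Optimization (HPO) keeps it for the continuous part of a hybrid action. It also converts a jump in the action into a discrete choice of region.

Two difficulties remain. First, HPO trains the discrete decisions by SF. When every product has its own setup cost, or every generator its own on/off switch, the credit assignment problem returns in the discrete dimension. Second, the conversion covers jumps across fixed regions of the action space, and leaves out jumps triggered by the state, such as a penalty for leaving a safe set.

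In each case one would like to know what the best possible estimator achieves. Is the cost of a gradient closer to that of backpropagation or to that of REINFORCE?

**Main contributions.** We answer this question, up to absolute constants, for models with convex structure. The table gives the worst-case number of calls for root-mean-square error $\epsilon G$. Here $G$ is the Lipschitz scale of the cost, $n$ exceeds an absolute constant, and $\epsilon$ is below one.

| Model | SF estimator | Best possible estimator |
|---|---|---|
| $n$ discrete decisions, convex relaxation (Assumption 1) | $n/\epsilon^2$ | $\Theta(\min\{\sqrt n/\epsilon^3,\ n^{2/3}/\epsilon^2\})$ |
| $n$ Gaussian actions, jump on a convex boundary that the simulator can locate (Assumption 2) | $n/\epsilon^2$ | $\Theta(\sqrt n/\epsilon^2)$ |

1. **Backpropagation for many discrete decisions.** We relax about $n^{1/3}$ randomly chosen decisions, backpropagate once, and correct with one ordinary rollout. The result is unbiased, with second moment at most $30G^2n^{2/3}$ for any number of modes and any action probabilities (Theorem 1). At moderate accuracy it is better to relax more decisions and drop the correction.

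2. **Backpropagation across a state boundary.** Searching a short random segment for boundary crossings gives an unbiased estimator with second moment at most $55G^2\sqrt n$. The bound holds for every open convex set (Theorem 2).

3. **Matching lower bounds.** One family of hard instances shows that both rates are optimal for every simulation budget (Theorem 3). The speedup is therefore exactly quadratic at fixed accuracy. For discrete decisions it falls to $n^{1/3}$ at high accuracy. Lipschitz continuity alone does not permit a sublinear rate (Proposition 1).

**Overview of related work.** Using a relaxed rollout as a control variate is the idea of REBAR [Tucker et al., 2017] and RELAX [Grathwohl et al., 2018], and our first estimator belongs to this family. Its closest ancestor is the piecewise-linear relaxation of Andriyash et al. [2018]. They place atoms on the vertices of the simplex, sample an edge, and write a finite difference as an integral along that edge. Shekhovtsov [2021] analyzes how bias and variance depend on the temperature of a relaxation, and He and Wu [2026] construct PW estimators that are exact for polynomials of a prescribed degree. Our contribution is the optimal dependence on the number of decisions, for costs that may have kinks everywhere.

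Suh et al. [2022] document the failure of PW gradients near discontinuities. The missing term is known to be a surface integral. Lee et al. [2018] estimate it by sampling the boundary, and van Ackooij and Henrion [2014] use radial rays for Gaussian chance constraints. Recent work brings related corrections to physical simulators [Gao et al., 2026; arXiv:2612.22624]. We are not aware of an earlier minimax rate for this problem. Our upper bound rests on the bound of Ball [1993] on Gaussian surface area.

The lower bounds use the van Trees inequality [Gill and Levit, 1995] and a Fisher information argument developed for distributed estimation by Barnes, Han and Özgür [2020]. The hard instances adapt the random polytopes of Nazarov [2003]. Duchi et al. [2015] prove lower bounds for optimization from function values alone, whereas our estimators also receive gradients.

**Limited scope.** The randomized part of the policy reads the exogenous history. We do not treat policies whose discrete probabilities react to their own earlier random draws. The lower bounds concern gradient estimation through simulator calls. They do not bound the cost of optimization, and they do not apply to methods that inspect the simulator's code. Locating the boundary along a line counts as one exact call. We report no experiments.

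## 2 Problem Description

### 2.1 Policies driven by exogenous randomness

Consider a finite-horizon exogenous MDP in the sense of Alvo et al. [2026]. A scenario $\xi$ fixes the initial state and all disturbances, and the simulator can replay it under different actions.

The policy has parameters $\phi$ and outputs a vector $\ell(\phi,\xi)$ of logits or Gaussian means. Entries used in period $t$ depend only on the initial state and the disturbances before $t$. The actions of any deterministic feedback policy are functions of these inputs, so no information needed for optimal control is lost. Given $\xi$, the randomized action components are independent.

Let $g_\xi$ be the gradient, with respect to $\ell$, of the expected total cost in scenario $\xi$. The policy gradient is
$$
g=\mathbb E\big[A_\xi^\top g_\xi\big],\qquad A_\xi=\partial\ell/\partial\phi. \tag{1}
$$
The estimator knows $\ell$ and $A_\xi$ for each scenario that it draws. We assume that $A_\xi$ is bounded, and normalize so that $\|A_\xi\|\le1$. Vector norms are Euclidean unless marked otherwise, and matrix norms are operator norms.

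### 2.2 Many discrete decisions

A trajectory contains $n$ decisions, each with $q\ge2$ modes. Decision $i$ is a one-hot vector $X_i\in\mathbb R^q$ with mean $\pi_i=\operatorname{softmax}(\ell_i)$. Writing $f_\xi(X)$ for the total cost,
$$
g_\xi=\mathbb E_X\big[f_\xi(X)(X-\pi)\big]. \tag{2}
$$
The continuous controller is part of $f_\xi$. Its parameters do not affect the logits, so its gradient in HPO has no cross term and is purely pathwise. What remains is to estimate (1).

A *call* specifies a scenario and a point $y$ in the product of the $n$ simplices. It returns a relaxed cost $f_\xi(y)$, which equals the true cost at vertices, and a backpropagated vector $\nabla f_\xi(y)$.

**Assumption 1 (Convex relaxation).** For each $\xi$, we have $(f_\xi,\nabla f_\xi)=(f^1,\nabla f^1)-(f^2,\nabla f^2)$. Each $f^j$ is convex, $\nabla f^j$ is a measurable choice of subgradient with $\|\nabla f^j\|\le G_j$, and $G_1+G_2\le G$.

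The estimator need not know this decomposition. Our lower bound holds already with $f^2=0$.

**Example 1 (Joint replenishment with item setups).** A retailer with backlogged demand pays $K_0$ for each shipment and $K_j$ for including product $j$. With $p$ products and $T$ periods there are $n=pT$ binary decisions. Let the candidate quantities $b_{tj}$ depend on past demand. Relax the order to $y_{tj}b_{tj}$ and the setup cost to $K_0\max_jy_{tj}+\sum_jK_jy_{tj}$. Inventories are affine in $y$, so any convex inventory cost gives a convex relaxation. This includes costs that couple the products, such as the value of a fulfillment linear program.

**Remark 1 (Neural controllers).** Assumption 1 also holds for ReLU networks. It therefore covers any piecewise-linear simulator that, together with its continuous feedback controller, is written as such a network. Appendix A bounds $G$ in this case.

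### 2.3 Jumps at a state boundary

Now let the actions along the trajectory form a vector $\ell+Z\in\mathbb R^n$, with $Z\sim N(0,I)$. Actions are thus measured in units of the exploration noise. For total cost $F_\xi$,
$$
g_\xi=\mathbb E_Z\big[F_\xi(\ell+Z)Z\big]. \tag{3}
$$

**Assumption 2 (Convex boundary).** For each $\xi$, we have $F_\xi=f_0+f_1\mathbf 1_K$. The set $K$ is open and convex, $f_0$ and $f_1$ are $G$-Lipschitz, and $|f_1|\le G$. The simulator accepts two kinds of call.

- A *point call* returns $F_\xi$ and the PW gradient $\nabla F_\xi:=\nabla f_0+\mathbf 1_K\nabla f_1$, which exists almost everywhere.
- A *line call* returns the finite endpoints $b$ of the intersection of a given line with $K$. For each one it also returns $f_1(b)$ and an outer unit normal $\nu(b)$.

The functions $f_0$ and $f_1$ need not be convex.

**Example 2 (Penalty for leaving a safe set).** A linear system pays a fixed penalty if its state ever leaves an open convex set. The action sequences that avoid the penalty form an open convex set $K$. If the safe set is a polyhedron, a line call amounts to two rollouts, a ratio test, and a backward pass for each endpoint.

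### 2.4 Estimation error

An *$M$-call estimator* may be randomized and adaptive. Each call uses either a fresh independent scenario or any scenario drawn earlier. The estimator learns about costs only through calls. Define
$$
\mathcal R_{\rm disc}(n,M)=\inf_{\hat g}\ \sup\ \mathbb E\|\hat g-g\|^2,
$$
where the supremum is over policies, scenario distributions and simulators that satisfy Assumption 1. Define $\mathcal R_{\rm jump}(n,M)$ in the same way under Assumption 2.

## 3 Gradient computation

We describe each estimator for one scenario and drop the subscript $\xi$. Multiplying by $A_\xi^\top$ gives an estimator of (1).

**Relaxing a few decisions.** Fix $\tau\in(0,1/2]$. For each $i$, draw the following independently:

- two actions $X_i,X_i'\sim\pi_i$;
- an indicator $S_i\sim\operatorname{Bernoulli}(\tau)$;
- a number $U_i\in[0,1]$ with density $2(1-u)$.

Set $Y_i=X_i+S_iU_i(X_i'-X_i)$. Most blocks of $Y$ are vertices, and the rest lie on edges of the simplex. Define
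$$
\hat g_i^{\rm PW}=\frac{S_i}{2\tau}\,\big\langle\nabla_if(Y),X_i-X_i'\big\rangle\,(X_i-X_i'),
\qquad
\hat g_i^{\rm SF}=\frac{1-S_i}{1-\tau}\,\big(f(X)-f(Y)\big)\,(X_i-\pi_i). \tag{4}
$$

**Theorem 1 (Mixed gradient for discrete decisions).** Under Assumption 1, the following hold for every $n$, $q$ and $\pi$.

(a) The two-call estimator $\hat g^{\rm PW}+\hat g^{\rm SF}$ is unbiased for (2). With $\tau=n^{-2/3}/2$,
$$
\mathbb E\|\hat g^{\rm PW}+\hat g^{\rm SF}\|^2\le30\,G^2n^{2/3}.
$$

(b) Let $1\le M\le n$ and $\tau=(nM)^{-1/3}/2$. The average of $A_\xi^\top\hat g^{\rm PW}$ over $M$ independent scenarios estimates (1) with mean squared error at most $10\,G^2(\sqrt n/M)^{2/3}$.

The proof is in Appendix B.1. Convexity is used twice. It prevents the gradient at $Y$ from concentrating on the relaxed blocks, so the PW term has second moment $O(G^2/\tau)$. It also keeps $f(X)-f(Y)$ of size $G(\tau\sqrt n+\sqrt\tau)$, although the two points can be a distance $\sqrt{\tau n}$ apart. The SF term then has second moment $O(G^2(n^2\tau^2+n\tau))$, and balancing the two terms gives $n^{2/3}$.

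```python
def mixed_gradient(sim, pi, xi, tau):        # pi has shape (n, q)
    n = len(pi)
    X, X2 = sample_one_hot(pi), sample_one_hot(pi)
    S = bernoulli(tau, size=(n, 1))          # decisions to relax
    U = minimum(rand(n, 1), rand(n, 1))      # density 2(1 - u)
    D = X - X2
    cost_Y, grad_Y = sim(X - S * U * D, xi)  # relaxed rollout
    cost_X, _ = sim(X, xi)                   # replay the scenario
    pw = S / (2 * tau) * (grad_Y * D).sum(1, keepdim=True) * D
    sf = (1 - S) / (1 - tau) * (cost_X - cost_Y) * (X - pi)
    return pw + sf                           # gradient for the logits
```

**Searching for the boundary.** Under Assumption 2, translate so that $\ell=0$. Draw independent $Z,V\sim N(0,I)$. Make a point call at $Z$ and a line call on $u\mapsto Z+uV$. Let $\mathcal C$ be the set of pairs $(b,u)$ such that $b=Z+uV$ is a returned endpoint and $0\le u\le n^{-1/4}$.

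Write $\gamma_s$ for the density of $N(0,sI)$. With $\zeta$ a standard normal scalar, put
$$
\lambda(b,u)=\gamma_{1+u^2}(b)\ \mathbb E_\zeta\left|\frac{u\langle\nu(b),b\rangle}{1+u^2}+\frac{\zeta}{\sqrt{1+u^2}}\right|. \tag{5}
$$
This is the intensity of crossings at $(b,u)$, and computing it needs no further calls. The estimator is
$$
\hat g=\underbrace{\nabla F(Z)}_{\text{PW term}}\ -\ \underbrace{n^{1/4}\sum_{(b,u)\in\mathcal C}\frac{\gamma_1(b)}{\lambda(b,u)}\,f_1(b)\,\nu(b)}_{\text{boundary term}}. \tag{6}
$$

**Theorem 2 (Mixed gradient across a convex boundary).** Under Assumption 2, for $n\ge2$, the two-call estimator (6) is unbiased for (3), and $\mathbb E\|\hat g\|^2\le55\,G^2\sqrt n$.

A longer segment finds the boundary more often, but its points drift out of the typical set of the policy. The range $u\le n^{-1/4}$ keeps the second moment of the likelihood ratio bounded. Appendix B.2 gives the proof.

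## 4 No estimator improves on these rates

One might hope to beat Theorems 1 and 2 by learning a control variate, extrapolating in $\tau$, or probing one scenario many times. In the worst case, no such device gains more than a constant factor.

**Theorem 3 (Minimax rates).** There is an absolute constant $n_0$ such that, for all $n\ge n_0$, $M\ge1$ and $q\ge2$,
$$
\mathcal R_{\rm disc}(n,M)\asymp G^2\min\left\{1,\ \Big(\frac{\sqrt n}{M}\Big)^{2/3},\ \frac{n^{2/3}}{M}\right\},
\qquad
\mathcal R_{\rm jump}(n,M)\asymp G^2\min\left\{1,\ \frac{\sqrt n}{M}\right\}.
$$
The implied constants are absolute. Both lower bounds hold for one-period problems. The first uses convex piecewise-linear costs, and the second uses multiples of indicators of polyhedra.

Discrete decisions thus have three regimes. Below $\sqrt n$ calls, no estimator beats the output zero by more than a constant factor. Between $\sqrt n$ and $n$ calls, the biased PW term alone is optimal. Beyond $n$ calls, the unbiased mixed estimator is optimal.

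The theorem also bounds variances. Take an unbiased estimator that makes at most $m$ calls, and apply the theorem to the average of many independent copies. Its worst-case variance must be $\Omega(G^2n^{2/3}/m)$ under Assumption 1 and $\Omega(G^2\sqrt n/m)$ under Assumption 2.

The hard instances, given in Appendix C, are maxima of exponentially many random linear functions with a small common tilt. The policy gradient depends on the tilt, but a call exposes only one or two of the noisy pieces. In the discrete case we also build a convex extension that is flat wherever many decisions are fractional. This limits how much of the exposed piece a backward pass can reveal.

The sublinear rates rely on both differentiation and structure.

**Proposition 1.** For $n\ge n_0$, the following hold with an absolute constant $c>0$.

(a) Suppose that calls return only the costs of feasible actions. The minimax mean squared error is at least $cG^2\min\{1,n/(M\log n)\}$ for discrete decisions and at least $cG^2\min\{1,n/M\}$ for a convex boundary.

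(b) Suppose that gradients are available, but the relaxation is only required to be differentiable and $G$-Lipschitz. The minimax mean squared error for discrete decisions is at least $cG^2\min\{1,n/M\}$.

## 5 Conclusion

Under convexity, a differentiable simulator keeps a polynomial advantage over SF estimation in the presence of many discrete decisions or a state-triggered jump. In the models studied here, the advantage is a factor of order $\sqrt n$ at fixed accuracy, and no estimator restores the dimension-free rate of smooth problems. Simple mixed gradients attain the optimal rates. We leave open the corresponding rate for discrete policies that react to their own earlier draws.

## Appendix

**Organization of the appendix.** Appendix A verifies Remark 1. Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

We use the following standard variance inequalities [Boucheron et al., 2013, Chapter 3].

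- If $X$ has independent blocks and $X^{(i)}$ resamples block $i$, then $\operatorname{Var}h(X)\le\sum_i\mathbb E\big(h(X)-h(X^{(i)})\big)_+^2$ (Efron–Stein).
- If changing block $i$ changes $h$ by at most $c_i$, then $\operatorname{Var}h(X)\le\frac14\sum_ic_i^2$.
- A convex $\Lambda$-Lipschitz function of a standard Gaussian vector, or of a uniform sign vector, has variance at most $2\Lambda^2$.

## A ReLU models

Consider a scalar network with affine layers whose matrices are $W_1,\dots,W_d$. Between layers, each coordinate passes through either a ReLU or the identity. We claim that Assumption 1 holds with
$$
G=2\,\|W_1\|\prod_{l\ge2}\big\|\,|W_l|\,\big\|,
$$
where $|\cdot|$ is taken entrywise. The proof uses the decomposition of Zhang et al. [2018].

Write each layer as $u^1-u^2$, where both vectors have convex coordinates. For the first affine layer take $u^2=0$. A ReLU maps a pair of coordinates to $(\max\{u^1,u^2\},u^2)$. An affine map with matrix $W=W_+-W_-$ and offset $c$ maps the pair to
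$$
\big(W_+u^1+W_-u^2+c,\ \ W_+u^2+W_-u^1\big).
$$
Both operations preserve convexity. By induction, at layer $l$ we have the coordinatewise bound
$$
|u^j(y)-u^j(y')|\le|W_l|\cdots|W_2|\,|W_1(y-y')|,\qquad j=1,2.
$$
Hence both output functions are $G/2$-Lipschitz on the whole space. Differentiate each maximum along its active branch, choosing $u^2$ at ties. This yields subgradients whose difference is the backpropagated gradient under the convention $\mathrm{ReLU}'(0)=0$. ∎

## B Upper bounds

### B.1 Proof of Theorem 1

The target, the estimators and the difference $\Delta=f(X)-f(Y)$ are linear in $(f,\nabla f)$. By Minkowski's inequality, it suffices to treat a convex $f$ with $\|\nabla f\|\le G$.

**Step 1: Unbiasedness.** Fix $i$, condition on $Y_{-i}$, and put $h(y)=f(y,Y_{-i})$. For modes $a\ne b$, let $\eta_{ab}(u)=h((1-u)e_a+ue_b)$. This function is convex and Lipschitz. For almost every $u$, the returned subgradient satisfies $\langle\nabla_if,e_b-e_a\rangle=\eta_{ab}'(u)$. Thus
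$$
\mathbb E[\hat g_i^{\rm PW}\mid Y_{-i}]=\frac12\sum_{a\ne b}\pi_{ia}\pi_{ib}\,(e_b-e_a)\int_0^1\eta'_{ab}(u)\,2(1-u)\,du.
$$
Exchanging $a$ with $b$ and $u$ with $1-u$ gives the same expression with weight $2u$. Averaging the two expressions gives weight one, so the sum equals
$$
\frac12\sum_{a,b}\pi_{ia}\pi_{ib}\,(e_b-e_a)\big(h(e_b)-h(e_a)\big)=\mathbb E\big[h(X_i)(X_i-\pi_i)\mid Y_{-i}\big].
$$
On $\{S_i=0\}$ we have $Y_i=X_i$, and $S_i$ is independent of $(X,Y_{-i})$. Therefore
$$
\mathbb E\,\hat g_i^{\rm SF}=\mathbb E\big[f(X)(X_i-\pi_i)\big]-\mathbb E\big[h(X_i)(X_i-\pi_i)\big].
$$
The two expectations add up to block $i$ of (2).

**Step 2: The PW term.** Subgradients are monotone along a segment. The slope at $Y_i$ in direction $X_i-X_i'$ thus lies between the slopes returned at the two endpoints. Since $\|X_i-X_i'\|^2\le2$,
$$
\langle\nabla_if(Y),X_i-X_i'\rangle^2\le2\|\nabla_if(X_i,Y_{-i})\|^2+2\|\nabla_if(X_i',Y_{-i})\|^2.
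$$
Both squared norms on the right are independent of $S_i$, and both have mean
$$
\alpha_i=\mathbb E\big[\|\nabla_if(Y)\|^2\mid S_i=0\big]\le2\,\mathbb E\|\nabla_if(Y)\|^2.
$$
It follows that $\mathbb E\|\hat g_i^{\rm PW}\|^2\le\frac{\tau}{4\tau^2}\cdot2\cdot4\alpha_i=2\alpha_i/\tau$. Summing over $i$,
$$
\mathbb E\|\hat g^{\rm PW}\|^2\le4G^2/\tau. \tag{7}
$$

**Step 3: The two rollouts have nearly the same cost.** We first check that
$$
\mathbb P(X_i=e_a\mid Y_i)=Y_{ia}. \tag{8}
$$
If $Y_i$ is a vertex, then $X_i=Y_i$ almost surely. An interior point $(1-u)e_a+ue_b$ of an edge arises from $X_i=e_a$ with density $2\tau\pi_{ia}\pi_{ib}(1-u)$, and from $X_i=e_b$ with density $2\tau\pi_{ia}\pi_{ib}u$. This proves (8). In particular, $\mathbb E[X\mid Y]=Y$.

Draw conditionally independent $I_i\sim\operatorname{Bernoulli}(S_iU_i)$ and set $\tilde X_i=X_i+I_i(X_i'-X_i)$. Given $(X,X',S,U)$, the blocks $\tilde X_i$ are independent one-hot vectors with means $Y_i$. By (8), $X$ and $\tilde X$ are independent and identically distributed given $Y$.

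Let $\theta_i$ denote either $S_iU_i$ for all $i$, or $I_i$ for all $i$. In both cases the $\theta_i$ are independent of each other and of $(X,X')$, lie in $[0,1]$, and have mean $\tau/3$. Condition on $X$ and add the squared mean to the variance. Using $\|X-\pi\|^2\le2n$,
$$
\mathbb E\Big(\sum_i\theta_i\langle\nabla_if(X),X_i-X_i'\rangle\Big)^2\le G^2\Big(\frac{2n\tau^2}{9}+\frac{2\tau}{3}\Big)=:\beta.
$$
Thus $\langle\nabla f(X),X-Y\rangle$ and $\langle\nabla f(X),X-\tilde X\rangle$ both have second moment at most $\beta$.

Jensen's inequality and the subgradient inequality give
$$
0\le\mathbb E[\Delta\mid Y]\le\mathbb E\big[\langle\nabla f(X),X-Y\rangle\mid Y\big],
$$
so $\mathbb E(\mathbb E[\Delta\mid Y])^2\le\beta$. Since $X$ and $\tilde X$ are exchangeable,
$$
\mathbb E\operatorname{Var}(\Delta\mid Y)=\mathbb E\big(f(X)-f(\tilde X)\big)_+^2\le\mathbb E\langle\nabla f(X),X-\tilde X\rangle^2\le\beta.
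$$
Adding the two bounds,
$$
\mathbb E\Delta^2\le2\beta\le\tfrac12G^2(n\tau^2+3\tau). \tag{9}
$$

**Step 4: Part (a).** By (9),
$$
\mathbb E\|\hat g^{\rm SF}\|^2\le8n\,\mathbb E\Delta^2\le4G^2(n^2\tau^2+3n\tau).
$$
For $\tau=n^{-2/3}/2$ this is at most $7G^2n^{2/3}$, and the bound (7) equals $8G^2n^{2/3}$. The inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ gives the claim.

**Step 5: Part (b).** Let $v$ be a unit vector. The variables $(1-S_i)\langle v_i,X_i-\pi_i\rangle/(1-\tau)$ are independent and centered, with total variance at most $2$. By Cauchy–Schwarz and Step 1, the squared bias of $\hat g^{\rm PW}$ is
$$
\|\mathbb E\,\hat g^{\rm SF}\|^2\le2\,\mathbb E\Delta^2\le G^2(n\tau^2+3\tau).
$$
This bound and (7) are preserved when we multiply by $A_\xi^\top$ and integrate over $\xi$. For $M\le n$ and $\tau=(nM)^{-1/3}/2$ we have $n\tau\ge1/2$. The mean squared error of the average is therefore at most
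$$
7G^2n\tau^2+\frac{4G^2}{\tau M}=\Big(\frac74+8\Big)G^2\Big(\frac{\sqrt n}{M}\Big)^{2/3}.\qquad∎
$$

### B.2 Proof of Theorem 2

Let $\sigma$ be surface measure on $\partial K$. Ball [1993] proved that $\int_{\partial K}\gamma_1\,d\sigma\le4n^{1/4}$ for every convex body in $\mathbb R^n$, $n\ge2$. Intersecting with large balls and rescaling gives, for every open convex $K$,
$$
\int_{\partial K}\gamma_s\,d\sigma\le4n^{1/4}/\sqrt s. \tag{10}
$$
Since $z\gamma_1(z)=-\nabla\gamma_1(z)$, the divergence theorem gives
$$
\mathbb E[F(Z)Z]=\mathbb E\,\nabla F(Z)-\int_{\partial K}f_1\,\nu\,\gamma_1\,d\sigma. \tag{11}
$$

**Step 1: The intensity of crossings.** Fix $v\ne0$. The map $(b,u)\mapsto b-uv$ from $\partial K\times\mathbb R$ to $\mathbb R^n$ has Jacobian $|\langle\nu(b),v\rangle|$ almost everywhere. For measurable $h\ge0$, the area formula gives
$$
\mathbb E\sum_{u:\,Z+uv\in\partial K}h(Z+uv,u)=\int_{\mathbb R}\int_{\partial K}h(b,u)\,\gamma_1(b-uv)\,|\langle\nu(b),v\rangle|\,d\sigma(b)\,du.
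$$
Apply this to the indicator of the boundary points where the normal is not unique or is orthogonal to $v$. Almost surely the line meets no such point. Its intersections with $\partial K$ are then exactly the endpoints returned by the line call, and there are at most two.

Now integrate over $v\sim N(0,I)$. The vector $Z+uV$ has density $\gamma_{1+u^2}$. Given $Z+uV=b$, the law of $V$ is $N\big(ub/(1+u^2),\,I/(1+u^2)\big)$. Hence
$$
\mathbb E\sum_{(b,u)\in\mathcal C}h(b,u)=\int_0^{n^{-1/4}}\!\!\int_{\partial K}h(b,u)\,\lambda(b,u)\,d\sigma(b)\,du. \tag{12}
$$
By (10) and (12), the boundary term of (6) is integrable, with mean $\int_{\partial K}f_1\nu\gamma_1\,d\sigma$. Unbiasedness follows from (11).

**Step 2: The second moment.** Let $0\le u\le n^{-1/4}$ and $s=1+u^2\le2$. Shifting a centered normal variable cannot decrease its mean absolute value, so $\lambda\ge\gamma_s\sqrt{2/(\pi s)}$. Direct calculation gives
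$$
\frac{\gamma_1^2}{\gamma_s}=\Big(\frac{s^2}{2s-1}\Big)^{n/2}\gamma_{s/(2s-1)},
\qquad
\frac{s^2}{2s-1}\le1+u^4\le1+\frac1n.
$$
By (10),
$$
\int_{\partial K}\frac{\gamma_1^2}{\lambda}\,d\sigma\le\sqrt{\frac{\pi s}{2}}\cdot\sqrt e\cdot4n^{1/4}\sqrt{\frac{2s-1}{s}}\le14.5\,n^{1/4}.
$$
Since $|\mathcal C|\le2$, formula (12) bounds the second moment of the boundary term by
$$
2G^2n^{1/2}\cdot n^{-1/4}\cdot14.5\,n^{1/4}=29\,G^2\sqrt n.
$$
Finally, $\|\nabla F\|\le2G$ and $(2+\sqrt{29})^2\le55$. ∎

### B.3 The upper bounds in Theorem 3

Under Assumption 1, apply Efron–Stein and the subgradient inequality to each convex part. This gives $\operatorname{Var}f(X)\le2G^2$. The covariance matrix of $X$ has norm at most one, so $\|g_\xi\|^2\le2G^2$ by Cauchy–Schwarz.

Under Assumption 2,
$$
\|g_\xi\|\le\|\mathbb E\,\nabla f_0(Z)\|+\|\mathbb E[f_1(Z)\mathbf 1_K(Z)Z]\|\le2G.
$$
In both models the output zero therefore has mean squared error $O(G^2)$. The other rates follow from Theorem 1(b), and from averaging $\lfloor M/2\rfloor$ independent copies of the estimators in Theorems 1(a) and 2. ∎

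## C Lower bounds

Throughout, $c$ denotes a positive absolute constant that may change between occurrences. Every instance has one period and $\ell=\phi$, so the policy reveals nothing about the scenario.

### C.1 A family of scenario distributions

Fix an integer $1\le L\le\sqrt n$, and put
$$
\delta=\frac1{2\sqrt L},\qquad\omega=\sqrt{n/L}.
$$
Draw $\mu\in[-\delta,\delta]^n$ from the prior density $\rho(\mu)=\prod_i\delta^{-1}\cos^2\big(\pi\mu_i/(2\delta)\big)$. It vanishes on the boundary of the cube, and
$$
\mathbb E\|\nabla\log\rho(\mu)\|^2=n\pi^2/\delta^2\le40nL.
$$

Given $\mu$, a scenario is a matrix $W\in\{\pm1\}^{R\times n}$ with independent entries. Each row $w_r$ has mean $\mu$. Define
$$
H_W(z)=\max_{r\le R}\langle w_r,z\rangle.
$$
Let $Z$ be independent of $(\mu,W)$, and either uniform on $\{\pm1\}^n$ or standard Gaussian. For a bounded function $\psi$, set
$$
g^\psi(\mu)=\mathbb E\big[\psi(H_W(Z))Z\mid\mu\big],
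\qquad
D(\psi)=\mathbb E\sum_i\frac{\partial g_i^\psi}{\partial\mu_i}(\mu).
$$
The map $g^\psi$ is a polynomial in $\mu$. It will be the policy gradient up to scaling, and $D(\psi)$ measures how strongly it depends on $\mu$.

Hoeffding's lemma gives $\mathbb E_\mu e^{\langle v,w_r-\mu\rangle}\le e^{\|v\|^2/2}$. We use two consequences:
$$
\mathbb E_\mu\max_r\langle w_r-\mu,v\rangle\le\|v\|\sqrt{2\log R},
\qquad
\big\|\mathbb E_\mu[w_r-\mu\mid w_r\in E]\big\|^2\le2\log\frac1{\mathbb P_\mu(w_r\in E)}. \tag{13}
$$
The first is the usual maximal inequality. For the second, apply Jensen's inequality conditionally on $w_r\in E$, with $v$ equal to the conditional mean.

Let $W^{ri}$ be $W$ with entry $(r,i)$ flipped. For any function $\Phi$ and either sign $s$, differentiating the product measure gives
$$
\frac{\partial}{\partial\mu_i}\mathbb E_\mu\Phi(W)=\frac{s}{1+s\mu_i}\sum_r\mathbb E_\mu\Big[\mathbf 1\{w_{ri}=s\}\big(\Phi(W)-\Phi(W^{ri})\big)\Big]. \tag{14}
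$$

### C.2 A narrow ramp captures the signal

**Lemma 1.** Let $n\ge n_0$. For either law of $Z$, there are integers $1\le R\le2^{L-1}$, $t$, and $1\le k\le68\omega$ such that the ramp $\psi(h)=\min\{(h-t)_+,k\}$ satisfies
$$
D(\psi)\ge n/20.
$$
Moreover, some threshold $u$ satisfies $D(\mathbf 1\{\cdot\ge u\})\ge\sqrt{nL}/1360$.

*Proof.* Write $H=H_W(Z)$, $m(\mu,z)=\mathbb E_\mu H_W(z)$ and $\bar m(\mu)=\mathbb E_Z\,m(\mu,Z)$. We first choose $R$ so that $H$ concentrates in a window of width $O(\omega)$.

*Fluctuations due to $W$.* Let $a_j=\mathbb EH$ when $R=2^j$. These numbers are nondecreasing and $a_0=0$. By (13), $a_L\le\sqrt{2nL}$. Some $j<L$ therefore has $a_{j+1}-a_j\le\sqrt2\,\omega$. Fix $R=2^j$.

Let $H'$ be an independent copy of $H$ given $(\mu,Z)$. Then $a_{j+1}=\mathbb E\max\{H,H'\}$, and so
$$
\mathbb E|H-m(\mu,Z)|\le\mathbb E|H-H'|=2(a_{j+1}-a_j)\le3\omega.
$$

*Fluctuations due to $Z$.* The function $m(\mu,\cdot)$ is convex. By (13), it is Lipschitz with constant $\|\mu\|+\sqrt{2L}$. Since $L\le\sqrt n$, this constant is at most $(\frac12+\sqrt2)\omega$. Hence $\mathbb E|m(\mu,Z)-\bar m(\mu)|\le3\omega$.

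*Fluctuations due to $\mu$.* Apply (14) to $H_W(z)$ with $s=\operatorname{sign}z_i$. Each flip lowers one row's value by $2|z_i|$. It changes the maximum only if that row is the unique maximizer, so at most one term of the sum is nonzero. Thus $|\partial m/\partial\mu_i|\le4|z_i|$ and $|\partial\bar m/\partial\mu_i|\le4$. Bounded differences give $\operatorname{Var}\bar m\le16n\delta^2=4\omega^2$.

Together these bounds give $\mathbb E|H-a_j|\le8\omega$. Choose
$$
t=\lfloor a_j-32\omega\rfloor,\qquad k=\lceil64\omega\rceil+3.
$$
Consider the event
$$
\mathcal E=\big\{|H-a_j|\le32\omega,\ \ \|Z\|_1\ge3n/4\big\}.
$$
The first condition fails with probability at most $1/4$, by Markov's inequality. So does the second for large $n_0$, because $\mathbb E|Z_i|\ge\sqrt{2/\pi}>3/4$. Hence $\mathbb P(\mathcal E)\ge1/2$. On $\mathcal E$, again for large $n_0$,
$$
t\le H\le t+k-2,\qquad H\le\sqrt2\,n^{3/4}+32\sqrt n\le n/20.
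$$

*The signal.* Condition on $Z$ and apply (14) to $\psi(H_W(Z))$ with $s=-\operatorname{sign}Z_i$. Each flip now raises one row's value by $2|Z_i|$. We obtain
$$
D(\psi)\ge\frac12\,\mathbb E\sum_r\ \sum_{i:\,w_{ri}Z_i<0}|Z_i|\,\big(\psi(H_{W^{ri}}(Z))-\psi(H)\big),
$$
where every term is nonnegative. Keep only the event $\mathcal E$ and one maximizing row $r$. For that row, the increment of $\psi$ is at least $2\min\{|Z_i|,1\}$. Since $|z|\min\{|z|,1\}\ge|z|-1/4$,
$$
\sum_{i:\,w_{ri}Z_i<0}|Z_i|\min\{|Z_i|,1\}\ge\frac{\|Z\|_1-H}{2}-\frac n4\ge\frac n{10}.
$$
This gives $D(\psi)\ge n/20$.

Finally, $\psi=\int_t^{t+k}\mathbf 1\{\cdot\ge u\}\,du$ and $D$ is linear. Some $u$ therefore has $D(\mathbf 1\{\cdot\ge u\})\ge n/(20k)\ge\sqrt{nL}/1360$. ∎

### C.3 The information in a call

A *rectangle* is a set of matrices of the form $\{W:w_r\in E_r\text{ for all }r\}$.

**Lemma 2.** Suppose that, for each possible call, the scenarios can be partitioned into at most $e^B$ rectangles on each of which the answer is constant. Then every $M$-call estimator satisfies
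$$
\sup_\mu\mathbb E_\mu\|\hat g-g^\psi(\mu)\|^2\ge\frac{D(\psi)^2}{4MB+40nL}.
$$

*Proof.* We bound the risk averaged over the prior, so we may fix the estimator's internal randomness. We may also reveal the rectangle after each call, since it determines the answer.

Draw $M$ scenarios in advance, and index their $MR$ independent rows by $j$. The transcript $\mathcal T$ takes at most $e^{MB}$ values. An intersection of rectangles is a rectangle, so even with adaptive calls and replay, each transcript has probability
$$
p_\mu(\mathcal T)=\prod_j\mathbb P_\mu\big(w_j\in E_j^{\mathcal T}\big)
$$
for some sets $E_j^{\mathcal T}$.

Let $v_j=\nabla_\mu\log\mathbb P_\mu(w_j\in E_j^{\mathcal T})$. For a fixed transcript, its $i$th coordinate is $\mathbb E_\mu[w_{ji}-\mu_i\mid w_j\in E_j^{\mathcal T}]/(1-\mu_i^2)$. Since $|\mu_i|\le1/2$, (13) gives
$$
\|v_j\|^2\le4\log\frac1{\mathbb P_\mu(w_j\in E_j^{\mathcal T})}.
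$$
The transcript probabilities still sum to one if each row is given its own mean vector. Differentiating this identity in coordinate $i$ of two different rows' means, and summing over $i$, shows that $\mathbb E_\mu\langle v_j,v_{j'}\rangle=0$ for $j\ne j'$. Therefore
$$
\mathbb E_\mu\|\nabla_\mu\log p_\mu(\mathcal T)\|^2=\sum_j\mathbb E_\mu\|v_j\|^2\le4\,\mathbb E_\mu\log\frac1{p_\mu(\mathcal T)}\le4MB.
$$
The last step bounds an entropy by the logarithm of the number of outcomes.

Put $\Sigma=\nabla_\mu\log\big(p_\mu(\mathcal T)\rho(\mu)\big)$. The transcript's score has mean zero given $\mu$, so $\mathbb E\|\Sigma\|^2\le4MB+40nL$. Integration by parts in $\mu$ has no boundary term and yields
$$
\mathbb E\big\langle\hat g(\mathcal T)-g^\psi(\mu),\,\Sigma\big\rangle=D(\psi).
$$
Cauchy–Schwarz completes the proof. ∎

### C.4 Proof of Theorem 3 for discrete decisions

Take a policy with $\pi_{i1}=1/2$ for all $i$. The cost will depend on $y$ only through $z_i=2y_{i1}-1\in[-1,1]$. Under the policy, this vector is uniform on $\{\pm1\}^n$.

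Let $L\le n^{1/3}$, and take $R$, $k$ and $\psi$ from Lemma 1. Define
$$
h_W(z)=\max\Big\{0,\ \max_{r\le R,\ x\in\{\pm1\}^n}\big[\psi(\langle w_r,x\rangle)+2(\langle x,z\rangle-n)\big]\Big\}. \tag{15}
$$
This function is convex and piecewise linear. If its value is zero, the simulator returns the subgradient zero. Otherwise it returns $2x$ for the lexicographically first maximizing pair $(r,x)$. The cost
$$
f_W(y)=\frac{G}{4\sqrt n}\,h_W(z)
$$
satisfies Assumption 1 with $f^2=0$.

**The policy gradient.** If $z$ and $x$ are both vertices, then
$$
\psi(\langle w_r,x\rangle)-\psi(\langle w_r,z\rangle)\le\|x-z\|_1=n-\langle x,z\rangle.
$$
At a vertex $z$, the choice $x=z$ is therefore optimal in (15), and $h_W(z)=\psi(H_W(z))$. By (2), the coordinates of the policy gradient for the first mode form the vector $\frac{G}{8\sqrt n}\,g^\psi(\mu)$.

**What a call reveals.** Fix a query $z$, and let $N=\{i:|z_i|\le1/2\}$.

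If $|N|\ge k$, then $2(\langle x,z\rangle-n)\le-k$ for every $x$. Since $\psi\le k$, the value and the gradient are zero in every scenario.

Suppose instead that $|N|<k$. If $i\notin N$ and $x_iz_i<0$, flipping $x_i$ raises the linear term by $4|z_i|>2$ and lowers the ramp term by at most $2$. Every maximizing $x$ therefore agrees with the signs of $z$ outside $N$. This leaves at most $2^k$ possibilities for $x$.

Partition the scenarios by the first maximizing pair $(r,x)$ and the number $\psi(\langle w_r,x\rangle)\in\{0,\dots,k\}$. These data determine the answer. Each cell is defined by requiring one piece of (15) to equal a fixed number, all earlier pieces to be smaller, and all later pieces to be no larger. Each requirement involves a single row, so the cell is a rectangle.

There are at most $R\,2^k(k+1)\le e^{L+2k}$ cells. Since $L\le n^{1/3}$ implies $L\le\omega$, Lemma 2 applies with $B=137\omega$.

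**Choosing $L$.** Lemmas 1 and 2 give
$$
\mathcal R_{\rm disc}(n,M)\ge\frac{G^2}{64n}\cdot\frac{(n/20)^2}{548M\sqrt{n/L}+40nL}\ge\frac{c\,G^2}{M/\sqrt{nL}+L}.
$$

- For $M\le\sqrt n$, take $L=1$. The bound is at least $cG^2$.
- For $\sqrt n\le M\le n$, take $L=\lfloor(M/\sqrt n)^{2/3}\rfloor$. The bound is at least $cG^2(\sqrt n/M)^{2/3}$.
- For $M\ge n$, take $L=\lfloor n^{1/3}\rfloor$. The bound is at least $cG^2n^{2/3}/M$. ∎

### C.5 Proof of Theorem 3 for a convex boundary

Apply Lemma 1 with Gaussian $Z$ and $L=\lfloor\sqrt n\rfloor$, and let $u$ be its threshold. Take $\ell=0$, $f_0=0$, $f_1=-G$ and
$$
K=\{z:H_W(z)<u\}.
$$
Since $\mathbb EZ=0$, the policy gradient is $G\,g^\psi(\mu)$ with $\psi=\mathbf 1\{\cdot\ge u\}$.

The answer to a point call is determined by the index and the entries of the first maximizing row.

On a line, each row's constraint defines an open interval, which may be unbounded. For an empty interval, take the left endpoint to be $+\infty$ and the right endpoint to be $-\infty$. The answer to a line call is determined by the indices and entries of two rows: the first with the largest left endpoint, and the first with the smallest right endpoint. The simulator returns these rows, divided by $\sqrt n$, as the normals.

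Once the distinguished rows and their indices are fixed, the remaining conditions constrain each other row separately. Every call thus has a partition into at most $(R2^n)^2\le e^{4n}$ rectangles. By Lemmas 1 and 2,
$$
\mathcal R_{\rm jump}(n,M)\ge\frac{c\,G^2nL}{16Mn+40nL}\ge c\,G^2\min\Big\{1,\frac{\sqrt n}{M}\Big\}.\qquad∎
$$

### C.6 Proof of Proposition 1

Take $L=1$ in Lemma 1. Then $R=1$, so every set of scenarios is a rectangle.

(a) For the instance of Appendix C.4, the cost at a vertex takes at most $k+1\le69\sqrt n$ values. Lemma 2 applies with $B=O(\log n)$ and gives the bound $cG^2n/(M\log n+n)$. For the instance of Appendix C.5, now with $L=1$, the cost takes two values. Lemma 2 applies with $B=\log2$ and gives $cG^2n/(M+n)$.

(b) Let $\chi$ be a smooth $2$-Lipschitz function supported in the open unit ball, with $\chi(0)=1$. Use the policy and coordinates of Appendix C.4 and the threshold $u$ of Lemma 1. Set
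$$
f_W(y)=\frac G4\sum_{x\in\{\pm1\}^n}\mathbf 1\{\langle w_1,x\rangle\ge u\}\,\chi(z-x).
$$
The summands have disjoint supports. Hence $f_W$ is $G$-Lipschitz in $y$, and its value and gradient at any point are determined by one indicator. The first-mode coordinates of the policy gradient equal $\frac G8\,g^\psi(\mu)$ with $\psi=\mathbf 1\{\cdot\ge u\}$. Lemma 2 with $B=\log2$ gives $cG^2n/(M+n)$. ∎
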